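# Complete Certificates for Robust Interpretation in Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing yields saliency maps whose top-$K$ pixels can be certified against $L_2$ attacks. Existing top-$K$ certificates bound the worst interpretation method that shares a few statistics with the given one, and they can be zero for a perfectly robust method. We give a black-box certificate that converges to the *true* robustness of the given method. It is sound with high probability, and it certifies every overlap that holds with a score margin greater than $2\eta$. For a fixed confidence and a fixed ratio of attack radius to noise level, it uses $O(\eta^{-4}\log n)$ non-adaptive queries for a map with $n$ entries, whatever the input dimension. For fixed $\eta$ it also runs in polynomial time. The previous general approach to the true robustness of a smoothed model needs a number of noise distributions exponential in the dimension. We show that $\eta^{-4}$ is optimal for non-adaptive queries, and that running time exponential in $\eta^{-2}$ is necessary under the randomized exponential time hypothesis.

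## 1 Introduction

### 1.1 Motivation

Saliency maps are used to decide which parts of an input deserve a person's attention. Ghorbani et al. (2019) showed that imperceptible perturbations can replace the most salient pixels of a gradient-based map. Levine, Singla and Feizi (2019) responded with a provable defense. They average a bounded saliency map over Gaussian noise, as in SmoothGrad (Smilkov et al., 2017), and lower-bound the number of top-$K$ pixels that survive any $L_2$ attack. Liu et al. (2022) gave a sharper certificate using Rényi divergence. Jia, Qu and Gong (2022) certified the same kind of overlap for multi-label classifiers by treating groups of outputs jointly.

These certificates use only the smoothed map at the clean input, so they must allow for the most fragile method that could have produced it. When such a certificate is small, the user cannot tell whether the explanation is vulnerable or the bound is loose. Levine et al. considered the true robustness to be probably out of computational reach, since it is a non-convex minimum over a high-dimensional ball.

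### 1.2 Proposed Approach and Main Contributions

Let $h:\mathbb R^d\to[0,1]^n$ be an interpretation method and let $\bar h$ be its smoothing at noise level $\sigma$. Let $S$ be the set of $K$ pixels shown to the user at input $x$. The true robustness $R^*$ is the least number of these pixels that stay in the top $K$ of $\bar h(x+\delta)$, over all $\|\delta\|\le\rho$. We write $\Gamma_i$ for the worst-case score margin by which $i$ of them stay, so that $R^*\ge i$ exactly when $\Gamma_i>0$. Our main result is the following.

**Theorem 2 (informal).** *For every $h$, a certificate $R^{\rm cert}$ can be computed from*
$$Ce^{C\rho^2/\sigma^2}\,\eta^{-4}\,\ln\frac{2n}{1-p}$$
*evaluations of $h$ such that, with probability at least $p$,*
$$\max\{i:\Gamma_i>2\eta\}\ \le\ R^{\rm cert}\ \le\ \max\{i:\Gamma_i>0\}=R^*.$$

The right inequality is soundness, which earlier certificates also have. The left inequality, which we call completeness, is the improvement. Up to the margin $2\eta$, no sound method can certify more, even with access to the network's weights. Proposition 1 gives examples where our certificate is $K$ and the earlier ones are $0$.

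The method changes only how noise is sampled during certification. Half of the variance of each sample comes from a random signed sum of $N=O(\eta^{-2}\log n)$ shared Gaussian vectors. We show that reweighting these $N$ signs reproduces the effect of any fixed attack in $\mathbb R^d$. We also show that every reweighting we use has nearly the effect of some real attack.

The closest earlier result is due to Ettedgui et al. (2022). For binary classifiers, they approximate the exact certificate to any precision by probing with many noise distributions. Without prior information on the classifier, the number of distributions in their construction is exponential in $d$. Our query count does not depend on $d$, and Corollary 1 covers Gaussian-smoothed classifiers too. Our method can be seen as extending the eigenvalue sketch of Swartworth and Woodruff (2023) from quadratic forms to arbitrary bounded functions. Proofs are in Appendix A, and further credits are in Appendix B.

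## 2 Sketching for Certifiably Robust Interpretation

### 2.1 Notation

Throughout, $h:\mathbb R^d\to[0,1]^n$ is measurable, $Z\sim\mathcal N(0,I_d)$, and
$$\bar h(x)=\mathbb E\,h(x+\sigma Z),\qquad r=\rho/\sigma>0 .$$
The norm $\|\cdot\|$ is Euclidean and $\Phi$ is the standard normal cdf. We write $C$ for absolute constants and $A$ for quantities of the form $Ce^{Cr^2}$. Both may change between occurrences.

The set $S\subset[n]$, with $|S|=K$, is fixed before the certification samples are drawn. For example, it can be the top $K$ of an empirical smoothed map. We assume $K\le n/2$. Otherwise one passes to the complement of $S$ and to $1-h$, which shifts every overlap by $2K-n$.

The *overlap* of $s\in\mathbb R^n$ is the number of its top $K$ indices that lie in $S$, with ties broken against $S$. We let $R^*$ be the minimum overlap of $\bar h(x+\delta)$ over $\|\delta\|\le\rho$.

**Definition 2.1 (Margin).** For $1\le i\le K$, let $\mathrm{gap}_i(s)$ be the $i$-th largest entry of $s$ in $S$ minus the $(K-i+1)$-th largest entry outside $S$. Set
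$$\Gamma_i=\min_{\|\delta\|\le\rho}\mathrm{gap}_i\big(\bar h(x+\delta)\big).$$

The $i$-th best element of $S$ is in the top $K$ exactly when at most $K-i$ outside entries are at least as large. So the overlap of $s$ is at least $i$ if and only if $\mathrm{gap}_i(s)>0$. Hence $R^*=\max\{i:\Gamma_i>0\}$, where $\max\emptyset=0$.

### 2.2 Sketched Smoothing

Given an accuracy $0<\varepsilon\le 1/(4+4r)$ and a confidence $p\in(0,1)$, put
$$a=\sqrt2\,r,\quad \ell=\ln\frac{9n^3}{1-p},\quad N=\lceil \ell/\varepsilon^2\rceil,\quad q=\lceil N/\varepsilon^2\rceil,\quad B=\varepsilon^{-1/3}.$$

1. Draw a $d\times N$ matrix $W$ with independent standard normal entries.
2. For $l=1,\dots,q$, independently draw $y^l$ uniform in $\{\pm1\}^N$ and $\xi^l\sim\mathcal N(0,I_d)$. Query
$$H^l=h\Big(x+\frac{\sigma}{\sqrt2}\Big(\frac{Wy^l}{\sqrt N}+\xi^l\Big)\Big).$$
3. For a unit vector $u\in\mathbb R^N$, let $w_u(y)=\prod_{i=1}^N(1+au_iy_i)$, and let $\tilde w_u$ be $w_u$ clipped to $[-B,B]$. Define
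$$\hat h(u)=\frac1q\sum_{l=1}^q\tilde w_u(y^l)\,H^l .$$

Each query point has the usual law $\mathcal N(x,\sigma^2I)$, but the points are dependent through $W$.

We evaluate $\hat h$ on the set $\mathcal U$ obtained by normalizing the nonzero points of $(\varepsilon/\sqrt N)\mathbb Z^N$ of norm at most $2$. This is an $\varepsilon$-net of the unit sphere. The grid cubes centered at these points lie in the ball of radius $3$, so comparing volumes gives $|\mathcal U|\le(13/\varepsilon)^N$.

### 2.3 Robustness Certificate

We first state a general result, from which the certificates follow.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\eta\in(0,1]$ and run sketched smoothing with $\varepsilon=\eta/(C_0e^{C_0r^2})$. Let $\Delta$ be any fixed set of at most $n^2$ perturbations of norm at most $\rho$. With probability at least $p$, both of the following hold.*

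*(a) For every $\delta\in\Delta$ there is $u\in\mathcal U$ with $\|\hat h(u)-\bar h(x+\delta)\|_\infty\le\eta/2$.*

*(b) For every $u\in\mathcal U$ there is $\delta$ with $\|\delta\|\le\rho$ and $\|\hat h(u)-\bar h(x+\delta)\|_\infty\le\eta/2$.*

The algorithm does not need to know $\Delta$. We can therefore take $\Delta$ to consist of the unknown optimal attacks.

**Corollary 1.** *Fix at most $n^2$ functions $\Psi:\mathbb R^n\to\mathbb R$, each $2$-Lipschitz for $\|\cdot\|_\infty$. With probability at least $p$, all of them satisfy*
$$\Big|\min_{u\in\mathcal U}\Psi(\hat h(u))-\min_{\|\delta\|\le\rho}\Psi(\bar h(x+\delta))\Big|\le\eta .$$

For instance, taking $n=1$ and $\Psi(s)=s$ estimates the exact worst-case class probability of a smoothed classifier.

**Theorem 2.** *With the parameters of Theorem 1, define*
$$R^{\rm cert}=\max\Big\{i\le K:\ \min_{u\in\mathcal U}\mathrm{gap}_i(\hat h(u))>\eta\Big\}.$$
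*With probability at least $p$, both of the following hold.*

*(Soundness) $R^{\rm cert}\le R^*$.*

*(Completeness) $R^{\rm cert}\ge i$ for every $i$ with $\Gamma_i>2\eta$.*

*The computation uses $q\le A\eta^{-4}\ln\frac{2n}{1-p}$ non-adaptive queries and at most $d\,\big(\frac{2n}{1-p}\big)^{A\eta^{-2}\ln(2/\eta)}$ arithmetic operations.*

If $R^*\ge1$, then $\Gamma_{R^*}>0$. So for every $h$, $x$ and $S$, and every sufficiently small $\eta$, we have $R^{\rm cert}=R^*$ with probability at least $p$.

The next result shows that no sharper analysis of the usual statistics could achieve this. Its examples output binary masks with a fixed number of ones, as the base map of Sparsified SmoothGrad does.

**Proposition 1.** *Let $d\ge2$ and $r>0$. There are maps $h,h'$, whose values are binary vectors with exactly $K$ ones, such that:*

1. *$h(x+\nu)$ and $h'(x+\nu)$ have the same law for every rotation-invariant noise $\nu$ with a density.*
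2. *At $x$, both smoothed maps have top-$K$ set $S$ and zero Jacobian.*
3. *$R^*=0$ for $h'$, while $\Gamma_K\ge c(r)>0$ for $h$.*

Any valid lower bound on $R^*$ computed from the statistics in items 1 and 2 is therefore $0$ for $h$. This includes the Gaussian certificates of Levine et al., Liu et al. and Jia et al. At any fixed confidence, Theorem 2 certifies the full overlap $K$ with $O_r(\log n)$ queries.

## 3 Rank Certificate

Levine et al. also certify the ranks of individual pixels. These certificates can be made complete in the same way. For $j\in[n]$ and $1\le k<n$, let $\Psi_{j,k}(s)$ be $s_j$ minus the $k$-th largest of the other entries. Pixel $j$ has rank at most $k$ under every tie-breaking exactly when $\Psi_{j,k}(s)>0$.

We certify rank $k$ for pixel $j$ when $\min_{u\in\mathcal U}\Psi_{j,k}(\hat h(u))>\eta$. Corollary 1 applies to these $n(n-1)$ functions. So with probability at least $p$, every certified rank is valid under every attack, and every rank that holds with worst-case margin above $2\eta$ is certified.

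## 4 Lower Bounds

An *$\eta$-certifier* is a randomized algorithm whose output, for every $h$, satisfies both conclusions of Theorem 2 with probability at least $3/4$.

**Theorem 3.** *Fix $r>0$. Let $\eta$ be sufficiently small, $d\ge r^4/\eta^2$, $n\ge2$ and $K=1$. Every non-adaptive $\eta$-certifier makes $\Omega(r^8\eta^{-4})$ queries.*

For fixed $r$ and $n$, the non-adaptive query complexity in high dimension is thus $\Theta(\eta^{-4})$. The power of $\eta$ in the exponent of our running time is also necessary.

**Theorem 4.** *Fix $r>0$. If some $\eta$-certifier runs in time $2^{o(\eta^{-2})}\mathrm{poly}(n,d)$, then 3-SAT on $m$ variables has a randomized $2^{o(m)}$-time algorithm. This holds even if each coordinate of $h$ is an explicitly given constant or half-space indicator.*

## 5 Conclusion

We showed that the true top-$K$ robustness of a smoothed interpretation can be certified, up to any score margin, with a number of queries independent of the input dimension. The guarantee is theoretical, and we report no experiments. The constants are not optimized and grow exponentially in $r^2$, and exhaustive search of $\mathcal U$ is impractical at small margins. Efficient relaxations of that search remain open, as does the query complexity of adaptive certifiers.

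## A Proofs

### A.1 Tools and Setup

We use three published results. The first two can be found in Boucheron et al. (2013).

**Gaussian concentration.** If $\psi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,\psi\le L^2$ and $\Pr[\psi>\mathbb E\psi+L\sqrt{2\ell}]\le e^{-\ell}$. In particular, $\sqrt N-1\le\mathbb E\|g\|\le\sqrt N$ for $g\sim\mathcal N(0,I_N)$.

**Bernstein's inequality.** Suppose $|V|\le b$ and $\mathbb EV^2\le s^2$. The mean of $q$ independent copies of $V$ is within $C(s\sqrt{L/q}+bL/q)$ of $\mathbb EV$, except with probability $2e^{-L}$.

**Gordon's comparison theorem (1985).** Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays. Suppose $\mathbb EX_{ij}X_{ik}=\mathbb EY_{ij}Y_{ik}$ for all $i,j,k$, and $\mathbb EX_{ij}X_{i'k}\le\mathbb EY_{ij}Y_{i'k}$ whenever $i\ne i'$. Then for all real $\lambda_{ij}$, the variable $\min_i\max_j(Y_{ij}-\lambda_{ij})$ stochastically dominates $\min_i\max_j(X_{ij}-\lambda_{ij})$.

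Put $t=a/\sqrt N$. Our parameters give $t^2\le1/2$ and $t\le t\sqrt\ell\le a\varepsilon$. With $\xi\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,(1-t^2)I_d)$, define
$$f(z)=\mathbb E\,h\big(x+\sigma(z+\xi)/\sqrt2\big),\qquad F(v)=\mathbb E f(v+Z),\qquad Q(z)=\mathbb Ef(z+\zeta).$$
The derivative of $f_j$ in a unit direction $e$ is $\mathbb E[h_j(x+\sigma(z+\xi)/\sqrt2)\langle\xi,e\rangle]$. So all coordinates of $f$, $F$ and $Q$ are $1$-Lipschitz. Also $F(v)=\bar h(x+\sigma v/\sqrt2)$, so attacks correspond exactly to vectors with $\|v\|\le a$.

For unit $u\in\mathbb R^N$, define
$$G(u)=Q(tWu),\qquad P(u)=\mathbb E_y\big[f(Wy/\sqrt N)\,w_u(y)\big].$$
Lemmas 1–3 compare $F$ with $G$. Lemma 4 compares $G$ with $P$, and Lemma 5 compares $P$ with $\hat h$.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $D(z)=\sup_{\|v\|\le2a}\|Q(tz+v)-F(v)\|_\infty$ and $\varepsilon_1=(e^{4a^2}+2)a\varepsilon$. Then $\Pr[D(Z)>\varepsilon_1]\le ne^{-\ell}$.*

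*Proof.* Fix a coordinate $j$ and let $D_j$ be the corresponding supremum. Put $\psi(z,\zeta)=f_j(tz+\zeta)-\mathbb E_Zf_j(tZ+\zeta)$. Since $tZ+\zeta$ is standard Gaussian,
$$Q_j(tz+v)-F_j(v)=\mathbb E_\zeta\,\psi(z,\zeta+v)=\mathbb E_\zeta[\psi(z,\zeta)\Lambda_v(\zeta)],$$
where $\Lambda_v$ is the density ratio of $\zeta+v$ to $\zeta$. For $\|v\|\le 2a$ we have $\mathbb E\Lambda_v^2=e^{\|v\|^2/(1-t^2)}\le e^{8a^2}$. By Cauchy–Schwarz,
$$D_j(z)^2\le e^{8a^2}\,\mathbb E_\zeta\psi(z,\zeta)^2.$$
For each $\zeta$, the function $\psi(\cdot,\zeta)$ is centered and $t$-Lipschitz, so $\mathbb E_Z\psi(Z,\zeta)^2\le t^2$. Hence $\mathbb ED_j(Z)\le e^{4a^2}t$. The function $D_j$ is also $t$-Lipschitz. Gaussian concentration and a union bound over $j$ finish the proof. ∎

**Lemma 2.** *Fix $v$ with $\|v\|\le a$. Except with probability $(n+2)e^{-\ell}$, some unit $u$ satisfies $\|G(u)-F(v)\|_\infty\le A\varepsilon$.*

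*Proof.* Append an independent standard Gaussian row to $W$ to obtain $W_+$. Consider the unit vector $e=(v/a,\sqrt{1-\|v\|^2/a^2})\in\mathbb R^{d+1}$, and set $g=W_+^\top e$ and $u=g/\|g\|$.

The vector $g\sim\mathcal N(0,I_N)$ is independent of $(I-ee^\top)W_+$. So, for an independent $\gamma\sim\mathcal N(0,1)$, the vector $Z_+=(I-ee^\top)W_+u+\gamma e$ is standard Gaussian. Moreover $W_+u=Z_++(\|g\|-\gamma)e$. Keeping the first $d$ coordinates and multiplying by $t$ gives
$$tWu=tZ+\lambda v,\qquad\lambda=\frac{\|g\|-\gamma}{\sqrt N},$$
with $Z$ standard Gaussian in $\mathbb R^d$.

The function $\|g\|-\gamma$ is $\sqrt2$-Lipschitz. So except with probability $2e^{-\ell}$,
$$|\lambda-1|\le(1+2\sqrt\ell)/\sqrt N\le3\varepsilon\le1.$$
If also $D(Z)\le\varepsilon_1$, then
$$\|G(u)-F(v)\|_\infty\le D(Z)+\|F(\lambda v)-F(v)\|_\infty\le\varepsilon_1+3a\varepsilon.\qquad∎$$

The converse must hold for all $u$ at once, although $tWu$ can be far longer than $a$.

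**Lemma 3.** *Except with probability $2(n+1)e^{-\ell}$, for every unit $u$ there is $v$ with $\|v\|\le a$ and $\|G(u)-F(v)\|_\infty<\varepsilon_1+2a\varepsilon$.*

*Proof.* Consider the closed, deterministic set
$$\mathcal E=\{z:\ \|Q(tz)-F(v)\|_\infty\ge\varepsilon_1+2a\varepsilon\ \text{ for all }\|v\|\le a\}.$$
We must bound the probability that $Wu\in\mathcal E$ for some unit $u$. We may assume $\mathcal E\neq\emptyset$. Let $Z\in\mathbb R^d$, $g\in\mathbb R^N$ and $\gamma\in\mathbb R$ be standard Gaussian, independent of each other and of $W$.

Index rows by pairs $(u,z)$, with $u$ a unit vector and $z\in\mathcal E$. Index columns by unit vectors $b\in\mathbb R^d$. Put
$$Y_{(u,z),b}=\langle b,Wu\rangle+\gamma,\qquad X_{(u,z),b}=\langle b,Z\rangle+\langle u,g\rangle,\qquad\lambda_{(u,z),b}=\langle b,z\rangle .$$
The covariance of $Y$ minus that of $X$ is $(1-\langle u,u'\rangle)(1-\langle b,b'\rangle)$. This is nonnegative, and it vanishes within a row. So Gordon's theorem applies to every finite subarray.

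Now exhaust a countable dense set of columns, and then one of rows. Stochastic domination is preserved under almost sure limits, so
$$\min_u\mathrm{dist}(Wu,\mathcal E)+\gamma\quad\text{stochastically dominates}\quad\mathrm{dist}(Z,\mathcal E)-\|g\|.$$
If some $Wu\in\mathcal E$ and $\gamma\le0$, the left side is at most $0$. Therefore
$$\Pr[\exists u:Wu\in\mathcal E]\le2\Pr[\mathrm{dist}(Z,\mathcal E)\le\|g\|].\tag{A.1}$$

Except with probability $(n+1)e^{-\ell}$, we have both $D(Z)\le\varepsilon_1$ and $\|g\|\le\sqrt N(1+\sqrt2\varepsilon)$. Assume this, and take any $z$ with $\|z-Z\|\le\|g\|$. The vector $v'=t(z-Z)$ has norm at most $a(1+\sqrt2\varepsilon)\le2a$. Let $v$ be its projection onto the ball of radius $a$. Then
$$\|Q(tz)-F(v)\|_\infty\le\|Q(tZ+v')-F(v')\|_\infty+\|v'-v\|\le\varepsilon_1+\sqrt2a\varepsilon,$$
so $z\notin\mathcal E$. Since $\mathcal E$ is closed, $\mathrm{dist}(Z,\mathcal E)>\|g\|$. The lemma follows from (A.1). ∎

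**Lemma 4.** *Except with probability $ne^{-\ell}$, $\ \sup_{\|u\|=1}\|P(u)-G(u)\|_\infty\le A\varepsilon$.*

*Proof.* Fix a coordinate $j$. For any $d\times N$ matrix $M$ we have $\mathbb E_y\|My\|^2=\|M\|_F^2$. Also $\mathbb E_yw_u^2=\prod_i(1+a^2u_i^2)\le e^{a^2}$. By Cauchy–Schwarz, $P_j(u)$ is $(e^{a^2/2}/\sqrt N)$-Lipschitz in $W$ for the Frobenius norm. The function $G_j(u)$ is $t$-Lipschitz in $W$. By Gaussian concentration and a union bound over $j$, it suffices to prove
$$\mathbb E\sup_u|P_j(u)-G_j(u)|\le(2+a^2)e^{a^2}/\sqrt N.\tag{A.2}$$

*Hermite expansion.* Write $f_j=\sum_k\phi_k$, where $\phi_k$ is the degree-$k$ Hermite component. Let $c_k$ be its Gaussian $L^2$ norm, so that $\sum c_k^2\le1$. Mehler's formula gives $Q_j(tz)=\sum_kt^k\phi_k(z)$.

It is enough to prove (A.2) for finite truncations of this expansion. Indeed, for each fixed $u$, the truncated versions of $P_j(u)$ and $G_j(u)$ converge in $L^2(W)$. The bound then passes to finite sets of $u$, and by continuity and monotone convergence to the sphere.

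For a unit vector $\theta\in\mathbb R^N$, the Hermite addition formula reads
$$\mathrm{He}_k(\langle\theta,g\rangle)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,\theta^\alpha\prod_i\mathrm{He}_{\alpha_i}(g_i),\qquad\alpha\in\mathbb Z_{\ge0}^N .$$
Each $\phi_k$ is a linear combination of functions $\mathrm{He}_k(\langle e,\cdot\rangle)$ with $\|e\|=1$. Taking $g=W^\top e$, we obtain random variables $X_\alpha$, depending only on $W$, such that
$$\phi_k(W\theta)=\sum_{|\alpha|=k}X_\alpha\theta^\alpha\qquad\text{for all unit }\theta .$$
The standard Gaussian vectors $W\theta$ and $W\theta'$ have correlation $\langle\theta,\theta'\rangle$. Hence $\mathbb E\,\phi_k(W\theta)\phi_{k'}(W\theta')=\mathbf 1_{k=k'}\,c_k^2\langle\theta,\theta'\rangle^k$. Comparing coefficients of these homogeneous polynomials shows that the $X_\alpha$ are orthogonal, with
$$\mathbb EX_\alpha^2=c_k^2\,k!/\alpha!,\qquad k=|\alpha|.$$

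Let $o(\alpha)=\{i:\alpha_i\text{ odd}\}$, and write $u^I=\prod_{i\in I}u_i$. Since $\mathbb E_y[y^\alpha w_u(y)]=(au)^{o(\alpha)}$,
$$G_j(u)=\sum_\alpha X_\alpha N^{-|\alpha|/2}(au)^\alpha,\qquad P_j(u)=\sum_\alpha X_\alpha N^{-|\alpha|/2}(au)^{o(\alpha)}.$$
The terms with $\alpha\in\{0,1\}^N$ agree. Call the other multi-indices *repeated*, and let $G^{\rm rep}$ and $P^{\rm rep}$ be the two sums restricted to them.

*Bound on $G^{\rm rep}$.* There are $M_k=\binom{N+k-1}{k}-\binom Nk$ repeated indices of degree $k$. Since $\sum_{|\alpha|=k}(k!/\alpha!)u^{2\alpha}=1$, Cauchy–Schwarz gives
$$\mathbb E\sup_u\Big(\sum_{|\alpha|=k,\ \rm rep}X_\alpha u^\alpha\Big)^2\le\sum_{|\alpha|=k,\ \rm rep}\frac{\alpha!}{k!}\,\mathbb EX_\alpha^2=c_k^2M_k .$$
Thus $\mathbb E\sup_u|G^{\rm rep}|\le\sum_kc_kt^k\sqrt{M_k}\le(\sum_kt^{2k}M_k)^{1/2}$. Using $t^2\le 1/2$,
$$\sum_kt^{2k}M_k=(1-t^2)^{-N}-(1+t^2)^N=(1-t^2)^{-N}\big(1-(1-t^4)^N\big)\le e^{2a^2}\frac{a^4}N .$$
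So $\mathbb E\sup_u|G^{\rm rep}|\le a^2e^{a^2}/\sqrt N$.

*Bound on $P^{\rm rep}$.* Write $P^{\rm rep}=\sum_{I\subset[N]}V_I(au)^I$, where $V_I$ is the sum of $X_\alpha N^{-|\alpha|/2}$ over repeated $\alpha$ with $o(\alpha)=I$. By Cauchy–Schwarz,
$$(P^{\rm rep})^2\le\prod_i(1+2a^2u_i^2)\sum_I2^{-|I|}V_I^2\le e^{2a^2}\sum_I2^{-|I|}V_I^2 .$$
By orthogonality, the last sum has expectation $\sum_kc_k^2m_k$, where
$$m_k=\sum_{|\alpha|=k,\ \rm rep}\frac{k!}{\alpha!}\,N^{-k}\,2^{-|o(\alpha)|}.$$

Let $\mu$ be the average of $N$ independent signs, each with mean $1/2$. The same sum over *all* $\alpha$ of degree $k$ equals $\mathbb E\mu^k$. Since $|\mu|\le1$,
$$\mu^k-2^{-k}-k2^{1-k}(\mu-\tfrac12)=(\mu-\tfrac12)^2\sum_{i=0}^{k-2}(i+1)2^{-i}\mu^{k-2-i}\le4(\mu-\tfrac12)^2 .$$
As $\mathrm{Var}\,\mu=3/(4N)$, we get $\mathbb E\mu^k\le2^{-k}+3/N$.

The non-repeated indices contribute $2^{-k}$ times the probability that $k$ uniform draws from $[N]$ are distinct. This contribution is at least $2^{-k}(1-\binom k2/N)$. Therefore $m_k\le(3+2^{-k}\binom k2)/N\le4/N$, and $\mathbb E\sup_u|P^{\rm rep}|\le2e^{a^2}/\sqrt N$. Adding the two bounds proves (A.2). ∎

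**Lemma 5.** *Fix $W$. For unit vectors $u,u'$ we have $\|P(u)-P(u')\|_\infty\le A\|u-u'\|$. Except with probability $ne^{-\ell}$ over the samples, $\max_{u\in\mathcal U}\|\hat h(u)-P(u)\|_\infty\le A\varepsilon$.*

*Proof.* By Parseval's identity on the cube,
$$\mathbb E_y(w_u-w_{u'})^2=\sum_Ia^{2|I|}(u^I-u'^I)^2\le\sum_\alpha\frac{a^{2|\alpha|}}{\alpha!}(u^\alpha-u'^\alpha)^2=2e^{a^2}-2e^{a^2\langle u,u'\rangle}.$$
This is at most $a^2e^{a^2}\|u-u'\|^2$, which gives the first claim. Clipping is a contraction, so the same second-moment bound holds for $\tilde w_u-\tilde w_{u'}$.

Given $W$, the pairs $(y^l,H^l)$ are i.i.d. and $\mathbb E[w_u(y^l)H^l]=P(u)$. We have $|w_u-\tilde w_u|\le w_u^4/B^3$ and
$$\mathbb Ew_u^4=\prod_i(1+6a^2u_i^2+a^4u_i^4)\le e^{6a^2}.$$
So clipping changes each coordinate of the mean by at most $e^{6a^2}\varepsilon$.

We bound the fluctuations by chaining. Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\mathcal U_J=\mathcal U$. For $0\le k<J$, let $\mathcal U_k$ be a $2^{-k}$-net of the sphere of size at most $(3\cdot2^k)^N$. For $u\in\mathcal U$, let $u^{(k)}$ be a nearest point of $\mathcal U_k$. Then
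$$\tilde w_u=\tilde w_{u^{(0)}}+\sum_{k=1}^J\big(\tilde w_{u^{(k)}}-\tilde w_{u^{(k-1)}}\big).$$
Since $\|u^{(k)}-u^{(k-1)}\|\le3\cdot2^{-k}$, the level-$k$ term has second moment at most $A4^{-k}$. It is bounded by $2B$. As $u$ varies, it ranges over at most $(13\cdot2^k)^{2N}\le e^{6(k+1)N}$ functions.

Multiply each such term by $H^l_j\in[0,1]$ and apply Bernstein's inequality with $L=8(k+1)N$. The total failure probability is at most $2n\sum_{k\ge0}e^{-2(k+1)N}\le ne^{-\ell}$. Since $N/q\le\varepsilon^2$, the deviations add up to at most
$$\sum_{k=0}^J\Big(A2^{-k}\sqrt{k+1}\,\varepsilon+C(k+1)\varepsilon^{5/3}\Big)\le A\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 2 to $v=\sqrt2\,\delta/\sigma$ for each $\delta\in\Delta$, and apply Lemmas 3–5. The total failure probability is at most
$$\big(n^2(n+2)+2(n+1)+2n\big)e^{-\ell}\le9n^3e^{-\ell}=1-p.$$
Assume no failure occurs.

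For (a), take $u'$ from Lemma 2 and $u\in\mathcal U$ within $\varepsilon$ of it. Consecutive terms of the sequence $F(v),G(u'),P(u'),P(u),\hat h(u)$ differ by at most $A\varepsilon$ in $\|\cdot\|_\infty$.

For (b), the same holds for the sequence $\hat h(u),P(u),G(u),F(v)$, with $v$ from Lemma 3.

A large enough $C_0$ makes both total errors at most $\eta/2$ and ensures $\varepsilon\le1/(4+4r)$. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* For each $\Psi$, put in $\Delta$ a minimizer of the continuous function $\Psi(\bar h(x+\delta))$ over the ball. Theorem 1(a) shows that the estimated minimum is at most the true minimum plus $\eta$. Theorem 1(b) shows that it is at least the true minimum minus $\eta$. ∎

*Proof of Theorem 2.* Order statistics are $1$-Lipschitz for $\|\cdot\|_\infty$, so each $\mathrm{gap}_i$ is $2$-Lipschitz. Put $\hat\Gamma_i=\min_{u\in\mathcal U}\mathrm{gap}_i(\hat h(u))$. By Corollary 1, with probability at least $p$ we have $|\hat\Gamma_i-\Gamma_i|\le\eta$ for all $i$. Then $\hat\Gamma_i>\eta$ implies $\Gamma_i>0$, which is soundness. Likewise $\Gamma_i>2\eta$ implies $\hat\Gamma_i>\eta$, which is completeness.

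The number of queries is $q\le C\ell/\varepsilon^4$, and forming them takes $O(qNd)$ operations. Each of the at most $(13/\varepsilon)^N$ grid points is enumerated and processed in $\mathrm{poly}(q,n)$ operations. Substituting the values of $N$ and $\varepsilon$ gives the stated cost. ∎

### A.4 Proof of Proposition 1

Choose a $K$-set $S'$ disjoint from $S$. Let $\varphi(z)$ be the polar angle of the first two coordinates of $z-x$. For $b\in(0,1)$ and an integer $m\ge1$, define $h^{(m)}(z)=\mathbf 1_S$ if $\cos(2m\varphi(z))\le b$, and $h^{(m)}(z)=\mathbf 1_{S'}$ otherwise.

Under rotation-invariant noise, $\varphi$ is uniform. So for every $m$, the output is $\mathbf 1_S$ with probability $p_b=\frac12+\frac{\arcsin b}\pi>\frac12$. Each $h^{(m)}$ is even about $x$, so its smoothing has zero Jacobian there. This gives items 1 and 2.

Take $m=1$ and $\delta=\rho e_1$. As $b\downarrow0$, the probability of the output $\mathbf 1_S$ tends to $\Pr[|Z_1+r|\le|Z_2|]<\frac12$. Fix $b=b(r)>0$ for which this probability is below $\frac12$. The attacked top-$K$ set is then $S'$, so $h'=h^{(1)}$ has $R^*=0$.

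For $\|\delta\|\le\rho$, the density of $\varphi(x+\delta+\sigma Z)$ is Lipschitz with a constant depending only on $r$. The set $\{\cos2m\varphi\le b\}$ has period $\pi/m$. So its probability is $p_b+O_r(1/m)$, uniformly in $\delta$. For large $m$, the map $h=h^{(m)}$ therefore has $\Gamma_K\ge p_b-\frac12$. ∎

### A.5 Proof of Theorem 3

Take $x=0$, $\sigma=1$, $S=\{1\}$ and $m=\lfloor r^4/(4\eta^2)\rfloor$. Let $z',z''\in\mathbb R^m$ be the first two blocks of coordinates of $z$. For an $m\times m$ matrix $T$, define
$$h_1=\frac12+\frac{2r^2}{\sqrt m},\qquad h_2(z)=\frac{1+\sin(z'^\top Tz'')}2,\qquad h_j=0\quad(j>2).$$
Let $s_1\ge s_2\ge\dots$ be the singular values of $T$. Let $\alpha_i,\beta_i$ be the coordinates of $\delta',\delta''$ in the singular bases. Computing the Gaussian characteristic function one singular direction at a time gives
$$2\bar h_2(\delta)-1=\prod_i(1+s_i^2)^{-1/2}\,\exp\Big(-\sum_i\frac{s_i^2(\alpha_i^2+\beta_i^2)}{2(1+s_i^2)}\Big)\sin\Big(\sum_i\frac{s_i\alpha_i\beta_i}{1+s_i^2}\Big).\tag{A.3}$$

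Let $X$ be a standard Gaussian $m\times m$ matrix. With probability $1-o(1)$, we have $\|X\|_{\rm op}\le3\sqrt m$ and $\|X\|_F=(1+o(1))m$. We compare two distributions of $T$, working on this event.

*Case 1: $mT=X$.* By (A.3), $|2\bar h_2-1|\le s_1r^2/2\le1.5\,r^2/\sqrt m$ on the ball. So $\Gamma_1\ge1.25\,r^2/\sqrt m>2\eta$, and the only correct output is $1$.

*Case 2: $mT=X+20\,yy'^\top/\sqrt m$, with $y,y'$ independent uniform sign vectors.* Now $17\le s_1\sqrt m\le23$ and $\|T\|_F=1+o(1)$. Taking $\alpha_1=\beta_1=r/\sqrt2$ in (A.3) gives
$$2\bar h_2(\delta)-1\ge(e^{-1/2}-o(1))\frac{17r^2}{2\sqrt m}>\frac{5r^2}{\sqrt m}.$$
So $\Gamma_1<0$, and the only correct output is $0$.

A certifier thus distinguishes the two cases with advantage at least $\frac12-o(1)$. We show that this is impossible with $q\le10^{-9}m^2$ queries, following the second-moment argument of Li and Woodruff (2016).

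Condition on the query points. The answers are functions of $\Pi(mT)$, where $\Pi$ is the orthogonal projection onto the span of the $q$ matrices $z'z''^\top$. We must therefore compare $\Pi X$ with $\Pi X+M$, where $M=20\,\Pi(yy'^\top)/\sqrt m$.

The entries of $yy'^\top$ are orthonormal random variables, so $\mathbb E\|\Pi(yy'^\top)\|_F^2\le q$. Condition $M$ on the event $\|\Pi(yy'^\top)\|_F^2\le100q$, which has probability at least $0.99$. The $\chi^2$-divergence of the resulting Gaussian mixture from the law of $\Pi X$ satisfies $1+\chi^2=\mathbb Ee^{\langle M,M'\rangle}$, with $M'$ an independent copy of $M$.

Fix $M$, and remove the conditioning on $M'$ at the cost of a factor $1/0.99$. Then $\langle M,M'\rangle=y^\top Vy'$ for fresh sign vectors $y,y'$, where $V=20M/\sqrt m$. We have $\|V\|_F^2\le1.6\cdot10^7q/m^2\le0.016$. Since $\cosh s\le e^{s^2/2}$, replacing each sign vector in turn by a Gaussian vector can only increase the expectation. This gives
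$$\mathbb Ee^{y^\top Vy'}\le\det(I-V^\top V)^{-1/2}\le(1-\|V\|_F^2)^{-1/2}.$$
Hence $\chi^2\le0.02$. The total variation distance between the answers in the two cases is at most $0.01+\frac12\sqrt{0.02}<0.1$, a contradiction. ∎

### A.6 Proof of Theorem 4

Take a formula with $m$ variables and $k$ clauses, each clause on three distinct variables. Set $d=m$, $x=0$, $\sigma=1$, $b=r/\sqrt m$ and $K=m+k$. Identify each literal with a linear form $L(z)=\pm z_i$. The pixels are as follows.

- The set $S$ consists of $K$ pixels with constant value $\frac12$.
- Each literal has a pixel $\mathbf 1[L\ge b]$, with smoothed value $\Phi(L(\delta)-b)$.
- Each clause has a pixel $\mathbf 1[L_1+L_2+L_3\ge-b]$, with smoothed value $\Phi\big(((L_1+L_2+L_3)(\delta)+b)/\sqrt3\big)$.

A satisfying assignment gives a vector $\delta\in\{\pm b\}^m$ of norm $r$. At this $\delta$, $m$ literal pixels and all $k$ clause pixels have value at least $\frac12$. So $R^*=0$.

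Conversely, suppose that at some $\delta$, at least $K$ pixels outside $S$ exceed $\Phi(-b/4)$. A literal pixel does so only if $L(\delta)>3b/4$, which holds for at most one literal of each variable. So these pixels consist of one literal for every variable, together with all the clauses. The chosen literals define an assignment. A clause falsified by it would have $(L_1+L_2+L_3)(\delta)<-9b/4$, and its pixel would be below $\Phi(-b/4)$. Hence the assignment satisfies the formula.

For an unsatisfiable formula we therefore have $\Gamma_1\ge\frac12-\Phi(-b/4)$. Let $\eta$ be one third of this bound, so that $\eta^{-2}=\Theta_r(m)$. With probability at least $3/4$, an $\eta$-certifier returns $0$ exactly when the formula is satisfiable. ∎

## B Related Works

Cohen et al. (2019) proved the Gaussian certificate that is tight given the class probabilities, and Levine et al. (2019) adapted it to saliency maps. Anani et al. (2025) certify individual pixels from their marginal probabilities. Other certificates use more information. Mohapatra et al. (2020) and Levine et al. (2020) use gradients, Zhang and Frank (2026) use variances and gradients, and Li et al. (2022) use a second noise distribution. In these works, tightness refers to the worst function consistent with the measured statistics. Ettedgui et al. (2022) used conical decision regions to exhibit the gap between such bounds and the truth, and Proposition 1 is in the same spirit.

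Composing a function with a Gaussian matrix is the dimension reduction that Ghazi et al. (2018) used to preserve correlations. De et al. (2019) test low-dimensional structure in Gaussian space with a dimension-free number of queries. Fawzi et al. (2016) relate attacks in random subspaces to unrestricted attacks, under curvature assumptions. Inequality (A.1) comes from the comparison that underlies Gordon's (1988) escape theorem.

For quadratic forms, the rate $\eta^{-4}$ appears in the upper bound of Swartworth and Woodruff (2023) and the lower bound of Needell et al. (2022). Theorem 3 transfers the spiked-matrix lower bound of Li and Woodruff (2016) to certification. Theorem 4 is similar in spirit to the hardness of margin maximization shown by Ben-David and Simon (2000).

## C Comparison to Bounds in Levine et al. (2019)

Let $\tilde h_{[i]}$ be the $i$-th largest entry of their empirical map, let $S$ be its top-$K$ set, and let $c$ be their Hoeffding error. On their confidence event, their coordinatewise bounds give
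$$\Gamma_i\ \ge\ \Phi\big(\Phi^{-1}(\tilde h_{[i]}-c)-r\big)-\Phi\big(\Phi^{-1}(\tilde h_{[2K-i]}+c)+r\big).$$
Their Theorem 2 certifies overlap $i$ when the right side is nonnegative. Our Theorem 2 estimates the left side itself to within $\eta$. By Proposition 1, the two sides can have opposite signs for every $i$, even with unlimited samples.

At a small query budget their bound may still be the larger one, because $c$ decays as $q^{-1/2}$ while $\eta$ decays as $q^{-1/4}$. One can run both procedures at confidence $(1+p)/2$ and report the maximum, which is sound and complete with probability at least $p$.
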